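# When Fractional Roots Are Optimal: Matrix Factorization Error under Arbitrary Rate Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated-noise mechanisms for private training are calibrated to a rule that restricts when a user may participate. In the standard multi-epoch setting, the banded inverse square root (BISR) is optimal up to constants, and other exponents $\gamma$ are needed only to compensate for a small bandwidth. We ask which participation rules call for a different exponent. To answer this, we determine the optimal factorization error under every *rate limit*, meaning every rule that allows a user to skip a participation or to wait longer. The optimum is given by one integral over time scales, and it is attained up to constants by a weighted version of the square root. For nested quotas, we also find the leading constant. If a user may participate $\lceil\ell^\alpha\rceil$ times in any $\ell$ steps, with $0<\alpha<1$, then a fixed fractional root has optimal order exactly when $(1-\alpha)/2<\gamma<1/2$, and BISR is suboptimal at every bandwidth.

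## 1 Introduction

Private training often uses one person's data many times, and the privacy guarantee must cover all of these uses together. The matrix factorization mechanism (Li et al., 2015; Denisov et al., 2022) adds correlated Gaussian noise, scaled to the worst pattern allowed by a *participation schema* (Choquette-Choo et al., 2023a). Schemas were defined in general, but the theory of their optimal error has concentrated on $b$-min-separation (Choquette-Choo et al., 2023b). That rule does not capture users who contribute in bursts, or who are subject to daily and monthly quotas at once.

For a single participation in $n$ steps, the optimal error is $\frac1\pi\log n+O(1)$ (Henzinger et al., 2023). For $k=\lceil n/b\rceil$ separated participations, it is $\Theta(k+\sqrt k\log n)$, attained by BISR (Kalinin et al., 2025). Andersson et al. (2026) treat min-separation on unbounded streams and reach the optimal leading constant as $n\to\infty$. All of these upper bounds are built on the square root of the prefix-sum matrix.

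Kalinin et al. (2026b) replace the square root by an arbitrary power $\gamma$. Their $\gamma$-BIFR family contains both BISR and DP-$\lambda$CGD (Kalinin et al., 2026a). Their error bound uses $\gamma\ge1/2$ and matches that of BISR at large bandwidth, while smaller exponents appear only in experiments with subsampling. Is there a schema for which $\gamma\ne1/2$ is necessary even with unlimited bandwidth and no subsampling?

We show that there is. The right exponent reflects how quickly the permitted number of participations grows with the length of a time window. Letting the exponent vary with the time scale then handles every rate limit.

**Contributions.**

- We determine the optimal error under every rate limit up to an absolute constant. When the error is much larger than $k$, the gap is $\sqrt2+o(1)$ in general and $1+o(1)$ for nested quotas; see Theorem 1 and Corollary 2.
- For arbitrary sliding-window limits, we give a closed form and an explicit factorization of optimal order with $\lceil\log_2n\rceil$ noise buffers; see Corollary 1.
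- We find the order of the error of $\gamma$-BIFR under power-law limits, for every exponent and bandwidth; see Theorem 2.
- We show that Toeplitz strategies with decreasing coefficients can be asymptotically suboptimal outside the class of rate limits; see Theorem 3.

## 2 Background

Let $n\ge2$ and $[n]=\{0,\dots,n-1\}$, and let $E$ be the $n\times n$ lower triangular all-ones matrix. Logarithms are natural, and hidden constants are absolute unless stated otherwise.

**Definition 1 (Schemas and rate limits).** A *schema* $\Pi$ is a family of subsets of $[n]$, called patterns, that is closed under taking subsets and under translations that stay in $[n]$. We write $k\ge1$ for the largest size of a pattern. A set $\{t_1<\dots<t_r\}$ is a *spreading* of $\{s_1<\dots<s_r\}$ if $t_{i+1}-t_i\ge s_{i+1}-s_i$ for all $i$. A *rate limit* is a schema that contains all spreadings in $[n]$ of its patterns.

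The main examples are *window limits*. Let $m$ be a nondecreasing, subadditive, integer-valued function on the positive integers, with $m(1)=1$ and $m(\ell)=m(n)$ for $\ell\ge n$. The schema $\Pi_m$ allows at most $m(\ell)$ participations in any $\ell$ consecutive steps. Here $k=m(n)$, because the pattern with exactly $m(\ell)$ points in the first $\ell$ steps, for each $\ell$, is allowed. Every list of quotas "at most $k_i$ participations in any $b_i$ steps" defines a window limit. Min-separation is the case $m(\ell)=\min\{k,\lceil\ell/b\rceil\}$.

The sensitivity $\mathrm{sens}_\Pi(C)$ is the supremum of $\|CG\|_F$ over all $G\in\mathbb R^{n\times d}$ whose rows have norm at most one and vanish outside a pattern. For a factorization $E=BC$, releasing $B(CG+Z)$ with Gaussian noise $Z$ proportional to the sensitivity is differentially private, including for adaptive inputs (Denisov et al., 2022). The normalized root mean squared error and its optimum are

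$$
\mathcal E(B,C)=\frac{\|B\|_F\,\mathrm{sens}_\Pi(C)}{\sqrt n},\qquad \mathrm{OPT}=\inf_{BC=E}\mathcal E(B,C).
$$

The infimum is over all real factorizations of any inner dimension. Our results hold for every $d\ge1$.

We call $C$ *monotone* if it is lower triangular Toeplitz with coefficients $c_0\ge c_1\ge\dots\ge0$ and $c_0>0$. This is the class covered by the sensitivity formula of Kalinin and Lampert (2024). Since $C^\top C$ is then entrywise nonnegative, $\mathrm{sens}_\Pi(C)=\max_{S\in\Pi}\|C\mathbf 1_S\|_2$.

The $\gamma$-BIFR strategy $C_\gamma^{(p)}$ is the inverse of the matrix formed by the first $p$ diagonals of $E^{-\gamma}$. Its left factor is $B_\gamma^{(p)}=E(C_\gamma^{(p)})^{-1}$.

## 3 Weighted Roots

For $x>0$, put

$$
\lambda_x=\frac{x}{1+x},\qquad d\sigma(x)=\frac{dx}{\pi\sqrt x\,(1+x)}.
$$

Euler's beta integral gives, for $|z|<1$ and $0<\gamma<1$,

$$
\int_0^\infty\frac{x^{\gamma-1/2}}{1-\lambda_xz}\,d\sigma(x)=\frac{(1-z)^{-\gamma}}{\sin\pi\gamma}.\tag{1}
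$$

The DP-$\lambda$CGD strategy has coefficients $\lambda^j$. Thus every fractional root is a mixture of DP-$\lambda$CGD strategies, with a power-law weight on the time scale $x$. We allow a general weight.

**Definition 2 (Weighted root).** For a positive $\sigma$-integrable function $u$, let $C_u$ be the monotone matrix with coefficients
$$c_j=\int_0^\infty u(x)\lambda_x^j\,d\sigma(x),$$
and let $B_u=EC_u^{-1}$.

Representing the square root by geometric sequences is the idea behind buffered linear Toeplitz (BLT) factorizations (Dvijotham et al., 2024; McMahan et al., 2024). Jacobsen and Fawaz (2025) perturb the square root by logarithmic factors to handle unbounded streams. Our contribution is the choice of weight for a given schema, together with a matching lower bound.

The choice depends on how many pairs of participations are close in time. For a pattern $S$ and a distribution $\mu$ on $\Pi$, let

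$$
N_S(x)=\#\{(s,t)\in S^2:|s-t|<x\},\qquad N_\mu(x)=\mathbb E_{S\sim\mu}N_S(x),
$$

$$
\Phi(\mu)=\int_1^n\sqrt{N_\mu(x)}\,\frac{dx}{x},\qquad \Phi=\max_\mu\Phi(\mu).
$$

**Theorem 1 (Optimal error under rate limits).** Let $\Delta=k\log(2+\Phi/k)$.

(a) For every schema, some weighted root satisfies $\mathcal E(B_u,C_u)\le\Phi/\pi+O(\Delta)$.

(b) For every rate limit, $\mathrm{OPT}=\Theta(\Phi)$ and $\mathrm{OPT}\ge\Phi/(\sqrt2\,\pi)-O(\Delta)$.

(c) For every rate limit, and every $\mu$ supported on patterns whose cyclic shifts modulo $n$ all lie in $\Pi$, we have $\mathrm{OPT}\ge\Phi(\mu)/\pi-O(\Delta)$.

The term $\Delta$ is $o(\Phi)$ whenever $\Phi/k\to\infty$. Both constants are best possible. Single participation attains $1/\pi$. Under $(n-1)$-min-separation, $\Phi=\sqrt2\log n+O(1)$, while the square root has error $\frac1\pi\log n+O(1)$.

**Corollary 1 (Window limits).** For every window limit,

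$$
\mathrm{OPT}=\Theta\Big(\sqrt k\,\sum_{\ell=1}^n\frac{\sqrt{m(\ell)}}{\ell}\Big).
$$

This order is attained by the weight $u(x)=m(\lceil x\rceil)^{-1/4}$, and also by an explicit BLT factorization with $\lceil\log_2n\rceil$ buffers.

**Corollary 2 (Nested quotas).** Let $1=k_0\mid k_1\mid\dots\mid k_I=k$ and $1=b_0\mid b_1\mid\dots\mid b_I=n$ be divisibility chains, with $b_i/k_i$ nondecreasing. Allow at most $k_i$ participations in any $b_i$ consecutive steps, for every $i$. Then

$$
\mathrm{OPT}=\frac\Psi\pi\pm O\big(k\log(2+\Psi/k)\big),\qquad
\Psi=\sqrt k\,\sum_{i=1}^I\sqrt{k_i}\,\log\frac{b_i/k_i}{b_{i-1}/k_{i-1}}.
$$

**Comparison with BISR and $\gamma$-BIFR.** Under min-separation with $kb\le n$, Corollary 1 gives
$$\mathrm{OPT}=\Theta\Big(\sqrt k\log b+k\log\frac{en}{kb}\Big).$$
For $n=kb$, this is the rate of Kalinin et al. (2025). For $kb\ll n$, it improves on the guarantees for BISR and $\gamma$-BIFR, which contain the term $k\sqrt{n/(kb)}$ at every bandwidth. We are not aware of earlier tight bounds for general window limits.

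### 3.1 Fractional Roots

Consider the *power-law limit* $m(\ell)=\lceil\min\{\ell,n\}^\alpha\rceil$ with $0\le\alpha\le1$. The weight of Corollary 1 is comparable to $x^{-\alpha/4}$ on $[1,n]$, so (1) suggests $\gamma=\frac12-\frac\alpha4$. Write $H_p^{(s)}=\sum_{j=1}^pj^{-s}$.

**Theorem 2 (Power-law limits).** For $0<\gamma<1$ and $2\le p\le n$,

$$
\mathcal E\big(B_\gamma^{(p)},C_\gamma^{(p)}\big)^2=\Theta\Big(k\,\big(H_p^{(2\gamma)}+np^{-2\gamma}\big)\,H_p^{(2-2\gamma-\alpha)}\Big),\tag{2}
$$

with constants that are uniform for $\gamma$ in compact subsets of $(0,1)$. In particular, $C=E^{1/2-\alpha/4}$ is optimal up to an absolute constant for all $\alpha$ and $n$.

For fixed $\alpha,\gamma\in(0,1)$, with constants depending on both, $\mathrm{OPT}=\Theta(k)$ and the best bandwidth gives the following ratios.

| Exponent | Order of $\min_p\mathcal E/\mathrm{OPT}$ |
|---|---|
| $\gamma<(1-\alpha)/2$ | $n^{(1-\alpha)/2-\gamma}$ |
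| $\gamma=(1-\alpha)/2$ | $\sqrt{\log n}$ |
| $(1-\alpha)/2<\gamma<1/2$ | $1$ |
| $\gamma=1/2$ (BISR) | $(\log n)^{(1-\alpha)/2}$ |
| $\gamma>1/2$ | $n^{(1-\alpha)(2\gamma-1)/(4\gamma)}$ |

To prove this, we extend the sensitivity lemma of Kalinin et al. (2026b, Lemma 1) to all window limits.

**Lemma 1 (Sensitivity under window limits).** Let $C$ be monotone. Put $c_n=0$, $\delta_\ell=c_{\ell-1}-c_\ell$, and

$$
Q=\sum_{\ell,\ell'=1}^n\delta_\ell\,\delta_{\ell'}\,\min\{\ell,\ell'\}\;m(\max\{\ell,\ell'\}).
$$

Then $2^{-11}kQ\le\mathrm{sens}_{\Pi_m}(C)^2\le kQ$.

Inserting $m(\ell)\le1+\ell/b$ recovers their upper bound $k\|c\|_2^2+\frac kb\|c\|_1^2$ exactly.

### 3.2 Schemas That Are Not Rate Limits

A schema that prescribes exact gaps between participations is not a rate limit. A strategy with non-monotone coefficients can exploit such a schedule, so the hypothesis of Theorem 1(b) cannot be dropped.

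**Theorem 3 (Limits of monotone strategies).** Let $n\ge3$.

(a) For every schema, the best error of a monotone strategy is $\Theta(\Phi)$.

(b) For every schema, $\mathrm{OPT}=\Omega(\Phi/\sqrt{\log\log n})$.

(c) For infinitely many $n$, there is a schema for which a lower triangular Toeplitz factorization has error $O(\Phi/\sqrt{\log\log n})$.

## Conclusion and Future Directions

Under any rate limit, the number of close pairs of participations at each time scale determines the order of the optimal error. Weighted roots attain this order, and power-law limits single out the fractional roots with $\gamma<1/2$.

Our lower bounds concern factorization mechanisms without amplification, and we have not run training experiments. We do not determine the leading constant when $\Phi=\Theta(k)$. It would also be useful to combine weighted roots with sampling schemes that respect a window limit.

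## References

- J. D. Andersson, P. Arkhipov, B. Jacobsen, N. Kalinin, L. Wurzinger. Continual counting on unbounded streams with user-level differential privacy. arXiv:2612.25604, 2026.
- C. A. Choquette-Choo, H. B. McMahan, K. Rush, A. Thakurta. Multi-epoch matrix factorization mechanisms for private machine learning. ICML, 2023a.
- C. A. Choquette-Choo et al. (Amplified) banded matrix factorization: A unified approach to private training. NeurIPS, 2023b.
- S. Denisov, H. B. McMahan, K. Rush, A. Smith, A. Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. NeurIPS, 2022.
- K. Dvijotham, H. B. McMahan, K. Pillutla, T. Steinke, A. Thakurta. Efficient and near-optimal noise generation for streaming differential privacy. FOCS, 2024.
- K. Fan. Minimax theorems. PNAS, 1953.
- M. Henzinger, J. Upadhyay, S. Upadhyay. Almost tight error bounds on differentially private continual counting. SODA, 2023.
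- B. Jacobsen, K. Fawaz. Private continual counting of unbounded streams. NeurIPS, 2025.
- N. P. Kalinin, C. H. Lampert. Banded square root matrix factorization for differentially private model training. NeurIPS, 2024.
- N. P. Kalinin, R. McKenna, J. Upadhyay, C. H. Lampert. Back to square roots: An optimal bound on the matrix factorization error for multi-epoch differentially private SGD. arXiv:2505.12128, 2025.
- N. P. Kalinin, R. McKenna, R. Pagh, C. H. Lampert. DP-$\lambda$CGD: Efficient noise correlation for differentially private model training. arXiv:2601.22334, 2026a.
- N. P. Kalinin, A. Rehn, J. D. Andersson, A. Honkela, C. H. Lampert. Beyond square roots: A memory-efficient explicit factorization for multi-epoch private learning. arXiv:2605.18379, 2026b.
- J. Le Ny, G. J. Pappas. Differentially private filtering. IEEE Transactions on Automatic Control, 2014.
- C. Li, G. Miklau, M. Hay, A. McGregor, V. Rastogi. The matrix mechanism: Optimizing linear counting queries under differential privacy. VLDB Journal, 2015.
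- H. B. McMahan, Z. Xu, Y. Zhang. A hassle-free algorithm for private learning in practice: Don't use tree aggregation, use BLTs. 2024.
- A. Zygmund. *Trigonometric Series*. Cambridge University Press, 1959.

## A Proofs

We begin with pair counts and Lemma 1. We then bound the two factors of a weighted root, prove a lower bound for arbitrary factorizations, and combine these into Theorem 1 and its corollaries. Theorems 2 and 3 come last.

For finitely supported $g:\mathbb Z\to\mathbb R$, write $\hat g(\omega)=\sum_sg(s)e^{\mathrm i\omega s}$, and abbreviate $\hat S=\widehat{\mathbf 1_S}$. We repeatedly use that, for nondecreasing $f:(0,\infty)\to[0,k]$ and $a\ge1$, telescoping gives

$$
\int_0^\infty\big(f(ax)-f(x)\big)\frac{dx}x\le k\log a.\tag{3}
$$

Every schema contains a pattern $S$ with at least $k/2$ points, all within the first $\lceil n/2\rceil$ steps. It satisfies $N_S(x)\ge k^2/4$ for $x\ge n/2$, and $\|B\|_F\,\mathrm{sens}_\Pi(C)\ge\|E\mathbf 1_S\|_2\ge\frac k2\sqrt{n/2}$. Hence

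$$
\Phi=\Omega(k),\qquad \mathrm{OPT}=\Omega(k).\tag{4}
$$

### A.1 Pair Counts and Sensitivity

**Lemma 2 (One pattern saturates all scales).** Every window limit contains a pattern $S\subseteq[0,n/2)$ with $N_S(x)\ge k\,m(\lceil x\rceil)/256$ for all $x>0$.

*Proof.* Let $a_0=1$. For $j\ge1$, let $a_j$ be the largest power of two not exceeding $m(2^{j-1})$. Subadditivity gives $a_{j+1}/a_j\in\{1,2\}$ and $m(2^{j+2})\le16a_j$.

Choose $J$ with $2^J\le n/2<2^{J+1}$. Let $S$ consist of the integers in $[0,2^J)$ whose binary digit $i$ is zero whenever $a_{i+1}=a_i$. Then $|S|=a_J\ge k/16$.

The set $S$ occupies at most $a_j$ residues modulo $2^j$. So for $j\ge1$, a window of length $\ell\in(2^{j-1},2^j]$ contains at most $a_j\le m(\ell)$ points. Thus $S\in\Pi_m$.

Given $x$, take the largest $j\le J$ with $2^j\le\lceil x\rceil$. Each point of $S$ lies in a dyadic interval of length $2^j$ that contains $a_j$ points of $S$. Hence $N_S(x)\ge a_Ja_j$. Finally, $m(\lceil x\rceil)\le m(2^{j+2})\le16a_j$. ∎

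*Proof of Lemma 1.* For a pattern $S$ and $t\in[n]$, let $W_\ell(t)=|S\cap(t-\ell,t]|$. Then $C\mathbf 1_S=\sum_\ell\delta_\ell W_\ell$ with $\delta_\ell\ge0$. For $\ell\le\ell'$,

$$
\langle W_\ell,W_{\ell'}\rangle\le\|W_\ell\|_1\|W_{\ell'}\|_\infty\le k\ell\,m(\ell'),
$$

which proves the upper bound.

For the lower bound, take $S$ from Lemma 2 and write

$$
\langle W_\ell,W_{\ell'}\rangle=\sum_{s,s'\in S}\big|[s,s+\ell)\cap[s',s'+\ell')\cap[n]\big|.
$$

Each pair with $0\le s-s'<\ell'/2$ contributes at least $\min\{\ell,\ell'/2,n/2\}\ge\ell/2$. The number of such pairs is at least $N_S(\ell'/2)/2\ge k\,m(\ell')/1024$. ∎

The next lemma lets us replace the sharp cutoff in $N_\mu$ by other kernels.

**Lemma 3 (Changing the kernel).** Let $L\ge1$. Suppose that $\phi(x,0)=1$ and

$$
\big|\phi(x,h)-\mathbf 1[h<x]\big|\le2\min\{h/x,\ 1,\ Lx/h\}\qquad(h\ge1).
$$

If $P(x)=\mathbb E_\mu\sum_{s,t\in S}\phi(x,|s-t|)$ is nonnegative, then

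$$
\int_1^n\sqrt{P(x)}\,\frac{dx}x=\Phi(\mu)\pm O(k\log(2L)).
$$

*Proof.* The minimum is at most $\sum_{i\ge1}2^{1-i}\,\mathbf 1[2^{-i}x\le h<2^iLx]$, since the first nonzero term already bounds it. Fix $x$ and put

$$
f=\sqrt{N_\mu(x)},\qquad D_i=\sqrt{N_\mu(2^iLx)}-\sqrt{N_\mu(2^{-i}x)}.
$$

Then $N_\mu(2^iLx)-N_\mu(2^{-i}x)\le2fD_i+D_i^2$. Therefore

$$
|P-f^2|\le2fU+V,\qquad U=\sum_{i\ge1}2^{2-i}D_i,\quad V=\sum_{i\ge1}2^{2-i}D_i^2.
$$

The number $y=|\sqrt P-f|$ satisfies $y\max\{y,f\}\le|P-f^2|$. It follows that

$$
y\le2U+\sqrt V=O\Big(\sum_i2^{-i/2}D_i\Big).
$$

By (3), $\int_0^\infty D_i\,dx/x\le k\log(4^iL)$. Summing over $i$ completes the proof. ∎

### A.2 Matrix Norm Bounds

Fix $\eta\in(0,1]$, let $q=e^{-\eta/n}$, and define

$$
d\nu(x)=\frac{e^\eta\,d\sigma(x)}{\sqrt{1-q\lambda_x}}=\frac{e^\eta\,dx}{\pi\sqrt{x(1+x)(1+(1-q)x)}}.
$$

The density is at most $e^\eta/(\pi x)$. Since $1-q\ge\eta/(2n)$, the mass outside $[1,n]$ is $O(\log(2/\eta))$. Thus, for $0\le M\le k^2$,

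$$
\int\sqrt M\,d\nu\le\frac{e^\eta}\pi\int_1^n\sqrt{M(x)}\,\frac{dx}x+O\big(k\log(2/\eta)\big).\tag{5}
$$

**Lemma 4 (Left factor).** If $u$ is bounded above and away from zero, then $\|B_u\|_F^2/n\le\int u^{-2}\,d\nu$.

*Proof.* For $|z|<1$, let

$$
\rho_z(x)=\mathrm{Re}\,\frac{\sqrt{1-z}}{1-\lambda_xz}.
$$

The denominator is a convex combination of $1$ and $1-z$, so the quotient has argument in $[-\pi/4,\pi/4]$. Hence $\rho_z>0$, and (1) gives $\int\rho_z\,d\sigma=1$.

The generating function $c(z)$ of $C_u$ satisfies $|\sqrt{1-z}\,c(z)|\ge\int u\rho_z\,d\sigma>0$. So the generating function $\beta(z)=1/((1-z)c(z))$ of $B_u$ is analytic in the disc. By Jensen's inequality,

$$
|\beta(z)|^2\le\frac{\big(\int u\rho_z\,d\sigma\big)^{-2}}{|1-z|}
\le\int u^{-2}\,\mathrm{Re}\,\frac1{(1-\lambda_xz)\sqrt{1-\bar z}}\,d\sigma.\tag{6}
$$

Expanding in powers of $z$ and $\bar z$ shows that the last fraction has mean $(1-q\lambda_x)^{-1/2}$ on the circle $|z|^2=q$. Parseval's identity now gives

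$$
\frac{\|B_u\|_F^2}n\le\sum_{j<n}\beta_j^2\le e^\eta\sum_{j\ge0}\beta_j^2q^j\le\int u^{-2}\,d\nu.\qquad∎
$$

For the right factor, define

$$
K_S(x)=\sum_{s,t\in S}\lambda_x^{|s-t|},\qquad d\kappa(x,y)=\sum_{j<n}(\lambda_x\lambda_y)^j\,d\sigma(x)\,d\sigma(y).
$$

With $c_j$ as in Definition 2 for all $j\ge0$, we have

$$
\|C_u\mathbf 1_S\|_2^2\le\sum_{s,t\in S}\sum_{j<n}c_{j+|s-t|}\,c_j=\iint u(x)u(y)K_S(x)\,d\kappa.\tag{7}
$$

**Lemma 5 (Right factor).** Let $M:(0,\infty)\to[1,k^2]$ be nondecreasing, with $M(x)/M(y)\le2x/y$ for $y\le x$. For $u=M^{-1/4}$,

$$
\iint u(x)u(y)M(x)\,d\kappa\le\int\sqrt M\,d\nu+2k.
$$

*Proof.* By (1) and $e^\eta q^j\ge1$ for $j<n$, the first marginal of $\kappa$ is at most $\nu$. It remains to integrate the excess $u(x)u(y)M(x)-\sqrt{M(x)}$, which is nonpositive for $y\ge x$.

Let $y=xe^{-t}$ with $t>0$, and put $a=M(x)^{1/4}$ and $a'=M(y)^{1/4}$. The excess equals

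$$
\frac a{a'}\,a(a-a')\le(2e^t)^{1/4}\big(\sqrt{M(x)}-\sqrt{M(y)}\big).
$$

Summing the full geometric series in $\kappa$ gives

$$
d\kappa\le\frac{dx\,dy}{\pi^2\sqrt{xy}\,(1+x+y)}\le\frac{e^{-t/2}}{\pi^2}\,\frac{dx}x\,dt.
$$

By (3), the total excess is at most $2^{1/4}\pi^{-2}k\int_0^\infty te^{-t/4}\,dt\le2k$. ∎

### A.3 A Lower Bound for Arbitrary Factorizations

The following is a Fourier form of the usual trace-norm lower bound (see Henzinger et al., 2023). For finitely supported $g:\mathbb Z\to\mathbb R$, let

$$
g^\tau=(g(t-\tau))_{t\in[n]},\qquad V_C(g)=\frac1n\sum_{\tau\in\mathbb Z}\|Cg^\tau\|_2^2.
$$

**Lemma 6.** Let $g$ be random, with $P(x):=\mathbb E|\hat g(1/x)|^2\le k^2$. Every factorization $E=BC$ satisfies

$$
\frac{\|B\|_F}{\sqrt n}\sqrt{\mathbb E\,V_C(g)}\ge\frac1\pi\int_1^n\sqrt{P(x)}\,\frac{dx}x-k.
$$

*Proof.* Let $f_\omega=(e^{\mathrm i\omega t})_{t\in[n]}$. Parseval's identity gives

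$$
\|B\|_F^2=\int_{-\pi}^\pi\|B^\top f_\omega\|^2\frac{d\omega}{2\pi},\qquad
nV_C(g)=\int_{-\pi}^\pi|\hat g(\omega)|^2\|Cf_\omega\|^2\frac{d\omega}{2\pi}.
$$

By Cauchy–Schwarz and symmetry in $\omega$, the left side of the claim is at least

$$
\frac1{\pi n}\int_{1/n}^1|f_\omega^*Ef_\omega|\sqrt{P(1/\omega)}\,d\omega.
$$

For $z=e^{-\mathrm i\omega}$ and $0<\omega\le1$,

$$
|f_\omega^*Ef_\omega|=\Big|\frac n{1-z}-\frac{z(1-z^n)}{(1-z)^2}\Big|\ge\frac n\omega-\frac3{\omega^2}.
$$

The second term costs at most $3k/\pi\le k$. Substituting $x=1/\omega$ finishes the proof. ∎

### A.4 Error Bounds

*Proof of Theorem 1.* Take $\eta=k/(k+\Phi)$, so that $\eta\Phi\le k$ and $k\log(2/\eta)=O(\Delta)$.

**(a)** For measurable $u:(0,\infty)\to[k^{-1/2},1]$ and nonempty $S\in\Pi$, set

$$
J(u,S)=\frac12\int u^{-2}\,d\nu+\frac12\|C_u\mathbf 1_S\|_2^2.
$$

By Lemma 4 and the AM–GM inequality, $\mathcal E(B_u,C_u)\le\max_SJ(u,S)$.

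Since $C_u$ is linear in $u$, the function $\mathbb E_\mu J(u,S)$ is convex in $u$. It is linear in $\mu$, which ranges over a finite-dimensional simplex. The minimax theorem (Fan, 1953) therefore gives

$$
\inf_u\max_SJ(u,S)=\max_\mu\inf_u\mathbb E_\mu J(u,S).
$$

Fix $\mu$ and let $M=\mathbb E_\mu K_S$. This function is nondecreasing, with values in $[1,k^2]$. The Poisson kernel representation

$$
K_S(x)=\int_{-\pi}^\pi|\hat S(\omega)|^2\,\frac{1+2x}{1+4x(1+x)\sin^2(\omega/2)}\,\frac{d\omega}{2\pi}
$$

shows that $M(x)/x$ is nonincreasing. For $u=M^{-1/4}$, inequality (7) and Lemma 5 then give $\mathbb E_\mu J(u,S)\le\int\sqrt M\,d\nu+k$.

For integers $h\ge1$, we have $1-h/x\le\lambda_x^h\le1/(1+h/x)$. So Lemma 3 applies to $M$ with $L=1$. Together with (5), this yields

$$
\int\sqrt M\,d\nu\le\frac{e^\eta}\pi\Phi(\mu)+O(\Delta)\le\frac\Phi\pi+O(\Delta).
$$

**(b)** We smooth the spectrum of a pattern by stretching it at random. Independently draw $S\sim\mu$, a uniform $\theta\in[1,1+\eta]$, and a uniform $v\in[0,1)$. Let

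$$
T_v=\{\lfloor\theta s+v\rfloor:s\in S\},\qquad g=\mathbf 1_{T_v}.
$$

The map $s\mapsto\lfloor\theta s+v\rfloor$ does not decrease distances between integers. Since $\Pi$ is a rate limit, every $g^\tau$ is the indicator of a pattern. At most $(2+\eta)n$ of them are nonzero, so

$$
\mathbb E\,V_C(g)\le(2+\eta)\,\mathrm{sens}_\Pi(C)^2.\tag{8}
$$

For fixed $s$ and $\theta$, the fractional part of $\theta s+v$ is uniform. Hence

$$
\mathbb E_v\big[e^{-\mathrm i\omega v}\hat g(\omega)\big]=\hat S(\theta\omega)\int_0^1e^{-\mathrm i\omega y}\,dy.
$$

The last integral has modulus at least $1-\omega^2$. By Jensen's inequality, for $x\ge1$,

$$
\sqrt{\mathbb E|\hat g(1/x)|^2}\ge\sqrt{\mathbb E|\hat S(\theta/x)|^2}-k/x^2.
$$

The expectation on the right has the form in Lemma 3, with $\phi(x,h)=\mathbb E_\theta\cos(\theta h/x)$. We have $0\le1-\phi\le2(h/x)^2$ and $|\phi|\le\min\{1,2x/(\eta h)\}$, so that lemma applies with $L=1/\eta$. Lemma 6 and (8) give

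$$
\sqrt{2+\eta}\;\mathcal E(B,C)\ge\Phi(\mu)/\pi-O(\Delta).
$$

Maximizing over $\mu$ proves the stated lower bound.

This bound is $\Omega(\Phi)$ once $\Phi/k$ exceeds an absolute constant. Otherwise, (4) gives $\mathrm{OPT}=\Omega(\Phi)$. Also by (4), $\Delta=O(\Phi)$, so part (a) gives $\mathrm{OPT}=O(\Phi)$.

**(c)** It suffices to replace $2+\eta$ by $1+\eta$ in (8). Fix $S$ and $\theta$, and define $T_v$ as above for all real $v$. Then

$$
n\,\mathbb E_vV_C(g)=\int_{\mathbb R}\|C\mathbf 1_{T_v\cap[n]}\|^2\,dv
=\int_0^{\theta n}\sum_{j\in\mathbb Z}\|C\mathbf 1_{T_{v+j\theta n}\cap[n]}\|^2\,dv.
$$

For fixed $v$, the sets in the sum are disjoint. Their union is a spreading of a subset of $S+n\mathbb Z$ of diameter less than $n$. By the assumption on cyclic shifts, the union is a pattern.

Give each of these sets an independent random sign. The sum equals the expected value of $\|Cw\|^2$ for the resulting signed vector $w$, so it is at most $\mathrm{sens}_\Pi(C)^2$. Thus $\mathbb E_vV_C(g)\le\theta\,\mathrm{sens}_\Pi(C)^2$. ∎

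*Proof of Corollary 1.* Let $M(x)=k\,m(\lceil x\rceil)$. The claimed expression is comparable to $\int_1^n\sqrt M\,dx/x$, which is $\Omega(k)$ by subadditivity. The lower bound follows from Lemma 2 and Theorem 1(b).

For the upper bound, take $\eta=1$. Subadditivity gives $M(x)/M(y)\le\lceil x/y\rceil\le2x/y$ for $y\le x$. Since $\lambda_x^{\lceil x\rceil}\le1/2$, splitting each side of a point $s\in S$ into windows of length $\lceil x\rceil$ gives $K_S\le4M$ for every pattern. For $u=M^{-1/4}$, Lemmas 4 and 5 and inequality (7) yield

$$
\mathcal E(B_u,C_u)\le2\int\sqrt M\,d\nu+4k.
$$

Now apply (5). Rescaling $u$ by $k^{1/4}$ does not change the error.

To reduce memory, round $\lambda_x$ down to the nearest $\tilde\lambda_x\in\{1-2^{-i}:0\le i\le\lceil\log_2n\rceil\}$ in Definition 2. The coefficients do not increase, so neither does the sensitivity. On the circle $|z|^2=q$,

$$
\lambda_x-\tilde\lambda_x\le\max\{1-\lambda_x,\,1/n\}\le3|1-\lambda_xz|,
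$$

and therefore $|1-\tilde\lambda_xz|\le4|1-\lambda_xz|$.

The bound on the argument in Lemma 4 still holds. So the rounded generating function has no zeros in the disc, and on this circle the rounded $\rho_z$ is at least $\rho_z/(4\sqrt2)$. Hence (6) holds with an extra factor of $32$.

The rounded coefficients have the form $\sum_iw_i(1-2^{-i})^j$. Forward substitution applies the inverse matrix using one running sum for each $i\ge1$. ∎

*Proof of Corollary 2.* Let $a_i=b_{i-1}k_i/k_{i-1}\in[b_{i-1},b_i]$, so that $\Psi=\sum_i\sqrt{kk_i}\log(b_i/a_i)$. Consider

$$
S=\Big\{\sum_{i=1}^Ie_ib_{i-1}:\ e_i\in\mathbb Z,\ 0\le e_i<k_i/k_{i-1}\Big\}.
$$

The set $S+n\mathbb Z$ occupies $k_i$ residues modulo $b_i$, so all cyclic shifts of $S$ are patterns. Fixing $e_{i+1},\dots,e_I$ leaves $k_i$ points of diameter less than $a_i$. Hence $N_S(x)\ge kk_i$ on $[a_i,b_i]$, and the point mass $\mu$ at $S$ has $\Phi(\mu)\ge\Psi$.

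Conversely, let $y\in[b_{i-1},b_i]$. An open interval of length $y$ contains at most $\min\{k_i,\,2k_{i-1}y/b_{i-1}\}$ points of any pattern. So every $\mu$ satisfies $N_\mu(y/2)\le kk_i\min\{1,2y/a_i\}$. By (3),

$$
\Phi\le k\log2+\Psi+\sum_i\sqrt{kk_i}\int_{b_{i-1}}^{a_i}\sqrt{2y/a_i}\,\frac{dy}y.
$$

Each integral is at most $2\sqrt2$ and vanishes if $k_i=k_{i-1}$. Distinct values of $k_i$ differ by a factor of at least two, so the sum is $O(k)$. Parts (a) and (c) of Theorem 1 finish the proof. ∎

*Proof of Theorem 2.* We use Lemmas 4, 6 and 7 and Corollary 1 of Kalinin et al. (2026b). They show that $C_\gamma^{(p)}$ is monotone, with coefficients

$$
c_j=\Theta\big((j+1)^{\gamma-1}\big)\quad(j<p),\qquad
c_j=O\big(p^{\gamma-1}e^{-(1-\gamma)(j-p)/(8p)}\big)\quad(j\ge p),
$$

and that $B_\gamma^{(p)}$ has coefficients $\beta_j=\Theta(\min\{j+1,p\}^{-\gamma})$. The constants are uniform for $\gamma$ in compact subsets of $(0,1)$. It follows that

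$$
\frac{\|B_\gamma^{(p)}\|_F^2}n=\sum_{j<n}\Big(1-\frac jn\Big)\beta_j^2=\Theta\big(H_p^{(2\gamma)}+np^{-2\gamma}\big).
$$

For $\ell\le\ell'$, we have

$$
\sum_{j<\ell}(j+1)^\alpha\le\ell\,(\ell')^\alpha\le\sum_{i<\ell}\sum_{j<\ell'}(\max\{i,j\}+1)^{\alpha-1}.
$$

Insert these bounds into $Q$ from Lemma 1, using $c_j=\sum_{\ell>j}\delta_\ell$ and $\ell^\alpha\le m(\ell)\le2\ell^\alpha$ for $\ell\le n$. This gives

$$
\sum_{j<n}(j+1)^\alpha c_j^2\le Q\le4\sum_{j<n}(j+1)^{\alpha-1}c_j\,(c_0+\dots+c_j).
$$

On both sides, the terms with $j<p$ sum to $\Theta(H_p^{(2-2\gamma-\alpha)})$. Since $\|c\|_1=O(p^\gamma)$, the remaining terms on the right total at most

$$
4p^{\alpha-1}\|c\|_1^2=O(p^{2\gamma+\alpha-1})=O\big(H_p^{(2-2\gamma-\alpha)}\big).
$$

This proves (2). For $p=n$ and $\gamma=\frac12-\frac\alpha4\in[\frac14,\frac12]$, it gives $\mathcal E=\Theta(\sqrt k\,H_n^{(1-\alpha/2)})$, which matches Corollary 1.

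For fixed $\alpha,\gamma\in(0,1)$, the orders of $\mathcal E^2/k$ in the five rows of the table are, respectively,

$$
np^{-2\gamma},\quad np^{\alpha-1}\log p,\quad np^{\alpha-1},\quad p^\alpha\log p+np^{\alpha-1},\quad p^{2\gamma+\alpha-1}+np^{\alpha-1}.
$$

Up to constants, the first three are minimized at $p=n$, the fourth at $p\approx n/\log n$, and the fifth at $p\approx n^{1/(2\gamma)}$. Dividing by $\mathrm{OPT}^2/k=\Theta(n^\alpha)$ and taking square roots gives the table. ∎

### A.5 General Schemas

*Proof of Theorem 3(a).* The upper bound follows from Theorem 1(a) and (4). For the lower bound, let $\bar\Pi$ consist of all spreadings in $[n]$ of patterns of $\Pi$. This is a rate limit. It has the same $\Phi$, because spreading cannot increase pair counts.

For monotone $C$ and $s\le t$,
$$(C^\top C)_{st}=\sum_{j=0}^{n-1-t}c_jc_{j+t-s}$$
is nonincreasing in each of $t$ and $t-s$. If $T$ is a spreading of $S$, translating $S$ to start at $0$ therefore gives $\|C\mathbf 1_T\|\le\|C\mathbf 1_S\|$. So $C$ has the same sensitivity under $\Pi$ and $\bar\Pi$, and Theorem 1(b) applies. ∎

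*Proof of Theorem 3(b).* Let $\mu$ attain $\Phi$, and write $N=N_\mu$. For an integer $L\ge1$, cut $\mathbb Z$ into blocks of length $L$ at a uniformly random offset. Let $g$ be $\mathbf 1_S$, for $S\sim\mu$, multiplied by an independent random sign on each block. Then $V_C(g)\le2\,\mathrm{sens}_\Pi(C)^2$. For $x\le L/2$,

$$
\mathbb E|\hat g(1/x)|^2=\mathbb E_\mu\sum_{s,t\in S}\Big(1-\frac{|s-t|}L\Big)_+\cos\frac{s-t}x\ \ge\ \frac{N(x)}4-\big(N(L)-N(x)\big).\tag{9}
$$

Choose an integer $R=O(\log\log n)$, $R\ge1$, with $(8/9)^{R/2}\log n\le1$. For $0\le r<R$, let

$$
X_r=\{x\in[1,n]:(8/9)^{r+1}k^2<N(x)\le(8/9)^rk^2\}.
$$

If all these sets are empty, then $\Phi\le k$ and (4) suffices. Otherwise, each nonempty $X_r$ has an integer maximum $L_r$, since $N(x)=N(\lceil x\rceil)$. For $L=L_r$ and $x\in X_r\cap[1,L_r/2]$, the right side of (9) is at least $N(x)/8$.

The values of $x$ in none of the sets $X_r\cap[1,L_r/2]$ contribute at most $k+\sum_rk(8/9)^{r/2}\log2=O(k)$ to $\Phi$. Choosing $L$ uniformly among the $L_r$ and applying Lemma 6 gives

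$$
\sqrt2\,\mathrm{OPT}\ge\frac{\Phi-O(k)}{\pi\sqrt{8R}}-k.
$$

Together with (4), this proves the claim. ∎

*Proof of Theorem 3(c).* We use a pattern whose spectrum is a Riesz product (see Zygmund, 1959). We fit the noise to it by spectral factorization, as in private filtering (Le Ny and Pappas, 2014). Integrals and norms below use the uniform probability measure on the circle $z=e^{\mathrm i\omega}$.

*Step 1: The schema.* Fix $R\ge1$. Let $h_0=1$ and $h_{r+1}=4^{L_r}h_r$, where $L_r=\lceil2^{(R-r)/2}\rceil$ for $0\le r\le R$. Put $n=2h_R$. Then $h_{R+1}=2n$ and $R=\Theta(\log\log n)$. Define

$$
S=\Big\{\sum_{r=1}^Re_rh_r:\ e_r\in\{0,1\}\Big\},\qquad k=2^R.
$$

Let $\Pi$ consist of all subsets of the sets $(S+\tau)\cap[n]$ with $\tau\in\mathbb Z$. For $x\ge2h_r$, we have $N_S(x)\ge k2^r$. Hence

$$
\Phi\ge\sum_{r=0}^{R-1}\sqrt{k2^r}\,L_r\log4\ge Rk.
$$

It suffices to construct a factorization with error $O(k\sqrt R)$.

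*Step 2: A spectral estimate.* For $0\le r\le R$, let

$$
Q_r(z)=\prod_{j=1}^r(1+z^{h_j}),\qquad \psi_r(z)=Q_r(z)\,\frac{1-z^{h_{r+1}}}{1-z}.
$$

We claim that

$$
\|\psi_r\|_1=O\big(2^{(R+r)/2}\big).\tag{10}
$$

For $w=e^{\mathrm i\varphi}$,

$$
\frac14\sum_{t=0}^3|1+\mathrm i^tw|=\frac{\sqrt{1+|\sin\varphi|}+\sqrt{1+|\cos\varphi|}}2\le\sqrt{1+2^{-1/2}}<\frac43.
$$

Since $4h_j\mid h_{j+1}$, shifting $\omega$ by $\pi/(2h_j)$ leaves all factors with index above $j$ unchanged. Averaging out one factor at a time shows that $W_i=\prod_{i<j\le r}|1+z^{h_j}|$ has mean at most $(4/3)^{r-i}$, for $0\le i\le r$. The function $W_i$ is even and has period $2\pi/h_{i+1}$. It therefore has this same mean between any two consecutive multiples of $\pi/h_{i+1}$.

On $\pi/h_{i+1}\le|\omega|\le\pi/h_i$, we have $|\psi_r|\le\pi2^iW_i/|\omega|$. This range contributes $O(2^i(4/3)^{r-i}L_i)$ to $\|\psi_r\|_1$. The range $|\omega|\le\pi/h_{r+1}$ contributes at most $2^r$. Summing over $i$ and using $4/3<\sqrt2$ proves (10).

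*Step 3: Expanding the input.* Let $G\ne0$ have rows of norm at most one, supported on $(S+\tau)\cap[n]$. Expanding in the Haar basis of $S+\tau$ gives

$$
\sum_tG_tz^t=\sum_{r<R}Q_r(z)(1-z^{h_{r+1}})A_r(z)+Q_R(z)A_R(z).
$$

Here the $A_r$ are vector-valued Laurent polynomials. For $r<R$, the exponents of $A_r$ lie in $\tau+h_{r+2}\mathbb Z$, and $A_R$ is a constant vector times $z^\tau$. Orthogonality gives $\sum_{r\le R}2^r\|A_r\|_2^2\le\|G\|_F^2\le k$.

Let $Y=\sum_{r\le R}\psi_rA_r$. Then $(1-z)Y=\sum_tG_tz^t-z^{2n}Q_RA_R$. Since $\tau>-n$, the function $Y$ is a polynomial whose first $n$ coefficients are the rows of $EG$.

Let $F_D$ be the Fejér kernel, with Fourier coefficients $(1-|j|/D)_+$, and take $D=2h_{r+1}\ge\deg\psi_r$. Then $\psi_r=\psi_r*(2F_{2D}-F_D)$, so $|\psi_r|\le|\psi_r|*(2F_{2D}+F_D)$. This majorant has mean $3\|\psi_r\|_1$ and degree less than $4h_{r+1}$. Every nonzero frequency of $\|A_r(z)\|^2$ is at least $4h_{r+1}$ in absolute value. Therefore

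$$
\int|\psi_r|\,\|A_r\|^2\le3\|\psi_r\|_1\|A_r\|_2^2.\tag{11}
$$

*Step 4: The factorization.* Put

$$
w_r=3k\,2^{-r}\|\psi_r\|_1,\qquad f=1+\sum_{r\le R}w_r|\psi_r|.
$$

The function $f$ is even, bounded, and at least one. So the outer function $\beta$ with $|\beta|^2=f$ on the circle has real coefficients, and both $\beta$ and $1/\beta$ are bounded and analytic in the disc. Let $B$ be its lower triangular Toeplitz matrix, and let $C=B^{-1}E$.

The rows of $CG$ are the first $n$ coefficients of $Y/\beta$. By Parseval's identity, Cauchy–Schwarz and (11),

$$
\|CG\|_F^2\le\int\frac{\|Y\|^2}f\le\sum_r\frac1{w_r}\int|\psi_r|\,\|A_r\|^2\le\frac1k\sum_r2^r\|A_r\|_2^2\le1.
$$

Thus $\mathrm{sens}_\Pi(C)\le1$. By (10),

$$
\frac{\|B\|_F^2}n\le\int f=1+3k\sum_r2^{-r}\|\psi_r\|_1^2=O(Rk^2).
$$

Hence $\mathcal E(B,C)=O(k\sqrt R)=O(\Phi/\sqrt{\log\log n})$. ∎
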